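# On the Information Content of a Minimization Method and Its Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a first order minimization method can converge if it stores only $m$ vectors of $\mathbb R^n$. The functions are strongly convex with bounded, Lipschitz Hessian. The methods are deterministic, stationary and semialgebraic, and they are *confined*: near the minimizer they never lose more than half of the correct digits already attained. For $m_0\le m\le n$, the best worst-case R-order $\rho$ per gradient evaluation satisfies
$$c\,m/\log m\le\rho^{\,n}\le C\,m\log m,$$
where $m_0,c,C$ are absolute constants. In this class, therefore, $O(n)$ memory cannot give the order of full memory methods, whereas $n^a$ vectors, $0<a\le1$, give asymptotically the fraction $a$ of their efficiency $\log\rho$. The upper bound also holds without confinement if the evaluations may contain errors of the size of the Taylor remainder.

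## 1 Introduction

Low complexity quasi-Newton methods rest on the hope that a small part of the second order information is enough for fast convergence. The limited memory BFGS method [13] keeps a few pairs of vectors. The $\mathcal LQN$ methods [7] keep the $n$ eigenvalues of the best least squares fit to the Hessian approximation in a matrix algebra $\mathcal L$. In [8], Di Fiore, Fanelli and Zellini distinguish between the *structure* of a matrix and its *information content*. They suggest, on numerical evidence, that an information content of $O(n)$ numbers can preserve a quasi-Newton rate, and they adapt the structure at each step in order to make better use of those numbers.

This raises a question about all structures at once: *what order of convergence can be obtained from a given information content?*

Two classical results mark the ends of the range. The restarted conjugate gradient method stores $O(1)$ vectors and is $n$-step quadratically convergent [5]. The sequential secant method, under a general position hypothesis [16], and the finite difference Newton method with a reused Hessian [18], [3] store $n^2$ numbers. Their order $\rho$ per evaluation has $\rho^n$ of size $n/\log n$.

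We determine the whole range, up to logarithmic factors in $\rho^n$. For strongly convex functions with Lipschitz Hessian, and for the confined semialgebraic methods defined in Section 2, the best order attainable with $m$ vectors, $m_0\le m\le n$, satisfies
$$\log\rho=\frac{\log m+O(\log\log m)}{n}.\tag{1.1}$$
For $m>n$ the formula holds with $m$ replaced by $n$. This is a statement about asymptotic order in exact arithmetic, and it does not address the behaviour of a method at moderate accuracy.

To our knowledge, neither inequality in (1.1) was known for limited memory. In the classical theory of maximal order [4], [20], "memory" means the past evaluations that a method reuses. That notion does not measure a recursively updated summary such as the one used in $\mathcal LQN$. Recent negative results on the order of BFGS [12] concern one algorithm. The memory lower bounds in [14], [19] count bits, and deal with nonsmooth minimization and streaming regression, respectively.

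The paper is organized as follows.

In Section 2 we define the class of methods, state the main theorem, and reduce it to two estimates.

In Section 3 we construct a method of high order. The inverse Hessian is represented by a few checkpoints of the Lanczos process. The representation is built with $n$ gradient evaluations and applied with $O(n/m)$. The closest earlier idea is the block Krylov representation of an inverse, used for $p$-adic lifting by Eberly, Giesbrecht, Giorgi, Storjohann and Villard [9]. Reusing one Hessian for many steps is due to Shamanskii [18].

In Section 4 we prove the upper bound. By Gromov's waist inequality [10], a large set of Hessians must produce the same content of the memory. On the other hand, fewer than $n$ matrix-vector products solve a linear system accurately only for a small set of matrices. The second estimate uses Schur complements as in [2] (see also [6]), and the two are combined in a resisting oracle construction in the sense of [15]. A lemma on semialgebraic maps is proved in the Appendix.

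## 2 Methods with a Given Information Content

Fix $\kappa>1$. Let $\mathcal F$ be the set of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ such that
$$\kappa^{-1}I\le\nabla^2f(x)\le\kappa I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|.$$
The minimizer of $f$ is denoted by $x_*$. Norms are Euclidean or spectral, and pd means real symmetric positive definite. A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

**Definition 2.1** *A method with information content $M$ consists of semialgebraic maps*
$$\iota:\mathbb R^n\to\mathbb R^M,\qquad X:\mathbb R^M\to\mathbb R^n,\qquad \Phi:\mathbb R^M\times\mathbb R\times\mathbb R^n\to\mathbb R^M,$$
*with $X(\iota(x))=x$. Given $f$ and $x_0$, it generates*
$$w_0=\iota(x_0),\qquad x_k=X(w_k),\qquad w_{k+1}=\Phi\big(w_k,f(x_k),\nabla f(x_k)\big).\tag{2.1}$$

Only the $M$ numbers carried from one evaluation to the next are counted. Work and scratch space inside a step are free. Comparisons, square roots, eigendecompositions and exact solutions of polynomial subproblems are all allowed. Every trial point of a line search is one of the $x_k$. Some regularity of the maps must be assumed, since otherwise one real number could encode an entire matrix.

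The *R-order* [16] of a sequence converging to $x_*$ is
$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x_*\|}\Big)^{1/k}.$$
A sequence that does not converge to $x_*$ is given order 1. The *order of a method* is the infimum of this quantity over $f\in\mathcal F$ and $x_0\in\mathbb R^n$.

**Definition 2.2** *A method is confined if there is $r_0>0$ such that, for all $f\in\mathcal F$ and all $x_0$,*
$$\|x_l-x_*\|\le\|x_k-x_*\|^{1/2}\quad\text{whenever } l>k \text{ and } \|x_k-x_*\|\le r_0.$$

**Example 1.** Suppose that each new point $x_l$ satisfies
$$\|x_l-y\|\le C\|\nabla f(y)\|,\tag{2.2}$$
where $y$ is an earlier point with the smallest gradient norm and $C$ is fixed. Then $\|x_l-x_*\|\le(C+\kappa)\kappa\|x_k-x_*\|$ for all $k<l$, so the method is confined.

With a backtracking or bisection line search, the algorithms of [7], [8] are methods with $M=O(n)$, and limited memory BFGS with $m$ pairs has $M=O(mn)$. They are confined whenever their trial points are safeguarded by (2.2). □

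Let $\rho(n,M)$ be the supremum of the orders of all confined methods with information content at most $M$.

**Theorem 2.3** *There are absolute constants $m_0,c,C>0$ such that*
$$c\,\frac{m}{\log m}\ \le\ \rho(n,mn)^n\ \le\ C\,m\log m,\qquad m_0\le m\le n.\tag{2.3}$$
*Moreover, $\rho(n,M)^n\le Cn\log n$ for every $M$ and every $n\ge m_0$.*

*Proof.* Apply Theorem 3.1 below with $T=\lceil10n/m\rceil$ and $p=\lfloor m/\log m\rfloor$. If $m_0$ is large, the information content is at most $mn$, and $2pT\le22n/\log m$. Hence
$$\rho(n,mn)^n\ge(m/\log m)^{1/(1+22/\log m)}\ge e^{-22}m/\log m.$$

Next apply Theorem 4.1 with $K=n-\lceil n/\log m\rceil$. If $m_0$ is large, then $n/K\le1+4/\log m$, and the number $P$ in that theorem satisfies
$$P\le7+2(m+2)\log m\le3m\log m\le m^2.$$
Therefore $\rho(n,mn)^n\le P^{n/K}\le3e^8m\log m$. For arbitrary $M$ the same calculation applies with $m=n$, since the number $M'$ in Theorem 4.1 is at most $n(n+1)/2$. □

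The quantity $\log\rho$ measures efficiency: the number of evaluations needed for accuracy $\varepsilon$ is asymptotically $\log\log(1/\varepsilon)/\log\rho$. By Theorem 2.3, a confined method with $O(n)$ memory has order $1+O(1/n)$, whatever structure it uses. Its efficiency is below that of full memory by a factor of order at least $\log n$. With $\sqrt n$ vectors, the factor is asymptotically only 2.

Problem 1: What is the correct power of $\log m$ in (2.3)?

## 3 A Limited Memory Algorithm of High Order

**Theorem 3.1** *There is an absolute constant $c_0$ with the following property. For all integers $1\le T\le n$ and $p\ge1$, there is a confined method with information content at most $(5n/T+c_0)n$ and order at least*
$$(p+1)^{1/(n+2pT)}.$$

We first describe the linear algebra, assuming that exact products by a pd matrix $A$ are available.

**Representing $A^{-1}$ by checkpoints**

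Set $u(t)=(1,t,\dots,t^{n-1})^T$ for $t=1,\dots,n^2$, and set $Z_1=\mathbb R^n$. Given an $A$-invariant space $Z_i$, project each $u(t)$ orthogonally on $Z_i$ and consider the Krylov space generated by the projection. Let $t_i$ be the first $t$ for which this space has maximal dimension $\nu_i$. Let $Z_{i+1}$ be its orthogonal complement in $Z_i$.

Stop at the first index $r$ with $\nu_r\le T$, allowing $\nu_r=0$. Then
$$r\le n/T+1,\qquad \nu_1+\dots+\nu_r\le n.$$
We call the list $(t_i,\nu_i)_{i\le r}$ the *plan* of $A$.

Any $n$ of the vectors $u(t)$ are independent. Thus the projection of $u(t)$ on a given eigenspace of $A|_{Z_i}$ vanishes for at most $n-1$ values of $t$. Some $u(t)$ therefore has nonzero projection on all these eigenspaces. It follows that $\nu_i$ is the number of distinct eigenvalues of $A|_{Z_i}$.

In the $i$-th Krylov space, the Lanczos three-term recurrence gives an orthonormal basis $v_1,\dots,v_{\nu_i}$ and a tridiagonal matrix $J_i$. Let $V$ collect the bases with $i<r$, and let $J=V^TAV=J_1\oplus\dots\oplus J_{r-1}$. Define a polynomial $\pi$ of degree less than $T$ by
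$$1-\xi\pi(\xi)=\det(I-\xi J_r^{-1}).$$
Every eigenvalue of $A|_{Z_r}$ is an eigenvalue of $J_r$, so $\pi(A)=A^{-1}$ on $Z_r$. Checking separately on $Z_r$ and on the range of $V$ gives
$$A^{-1}=\pi(A)+V\big(J^{-1}-\pi(J)\big)V^T.\tag{3.1}$$

The matrix $V$ is not stored. For each $i<r$ we keep only the *checkpoints*
$$v_{lT},\ v_{lT+1},\qquad 0\le l<\lceil\nu_i/T\rceil\qquad(v_0=0).$$
Since $\nu_i>T$ for $i<r$, they form a matrix $W$ with at most $4n/T$ columns. By the three-term recurrence, each $v_{lT+h}$, $1\le h\le T$, is a combination of the vectors $A^ev_{lT}$ and $A^ev_{lT+1}$ with $e<T$. Hence
$$V=[\,W,\ AW,\ \dots,\ A^{T-1}W\,]\,G,\tag{3.2}$$
where $G$ is a rational function of the entries of the $J_i$.

**Lemma 3.2** *The following computations require storing at most $(5n/T+O(1))n$ numbers between two products by $A$.*

*(i) The plan is found with at most $2n^4$ products.*

*(ii) Given the plan, $W,J_1,\dots,J_r$ are found with at most $n$ products.*

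*(iii) Given these matrices, $A^{-1}g$ is found with $2T-2$ products, for any $g$.*

*They use only arithmetic operations, Euclidean norms, integer counters and, in (i), tests of whether a norm vanishes.*

*Proof.* For (ii), store $u(t_1),\dots,u(t_r)$ and run the Lanczos processes in turn. Whenever a Lanczos vector is produced, remove its component from the starting vectors not yet used. The $i$-th process costs $\nu_i$ products.

For (i), suppose that the first $i-1$ pairs are known. For each $t$, repeat the first $i-1$ processes with $u(t)$ as the next starting vector, and run the $i$-th process until a norm vanishes. There are at most $(n+1)n^2$ trials in all, each with at most $n$ products.

For (iii), generate $g,Ag,\dots,A^{T-1}g$, accumulating $\pi(A)g$ and storing the at most $4n$ entries of the vectors $W^TA^eg$. By (3.2) and symmetry, these entries determine $V^Tg$. The second term of (3.1), applied to $g$, now has the form $\sum_{e<T}A^eWc_e$ with at most $4n$ known coefficients. Horner's rule evaluates it with $T-1$ further products. □

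We shall run these procedures with inexact products, replacing each test "norm $=0$" by "norm $\le\sqrt\delta$". To keep them defined in all cases, division by zero returns zero, and the total length of the Lanczos processes in any one run is capped at $n$. The bounds on storage and products then always hold.

**Lemma 3.3** *Fix $A$ and $C_1>0$. Suppose that every product $Av$ is computed with error at most $C_1\delta\|v\|$. For all sufficiently small $\delta>0$, procedure (i) returns the exact plan. Given that plan, (ii) and (iii) return $A^{-1}g+O(\delta\|g\|)$. The implied constant is independent of $\delta$ and $g$.*

*Proof.* For fixed $A$, the exact versions of (i) and (ii) are finite computations, all of whose denominators are nonzero. By induction along the computation, each computed quantity is within $O(\delta)$ of its exact value. Indeed, all operations are locally Lipschitz. At a test, an exact zero is computed as $O(\delta)<\sqrt\delta$, while an exact positive value stays above $\sqrt\delta$, so the correct branch is taken.

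Procedure (iii) is a fixed sequence of linear operations on $g$. Their coefficients, and the products, are perturbed by $O(\delta)$, which gives the last assertion. □

**The algorithm**

At every moment, $y$ denotes a point of smallest gradient norm among those evaluated so far. Both $y$ and $\nabla f(y)$ are stored. A product by $A=\nabla^2f(x_*)$ is replaced by
$$\frac{\|v\|}{h}\Big(\nabla f\big(y+h\,v/\|v\|\big)-\nabla f(y)\Big),\qquad h=\|\nabla f(y)\|.\tag{3.3}$$
If $v=0$ or $h=0$, we evaluate at $y$ and return zero. After the evaluation at $x_0$, cycle $\ell=1,2,\dots$ consists of the following steps.

1. Set $\delta=\|\nabla f(y)\|$, and evaluate at $y-\kappa^{-1}\nabla f(y)$.
2. If $\ell$ is a perfect square, recompute the plan by (i).
3. Compute $W,J_1,\dots,J_r$ by (ii).
4. Repeat $p$ times: store $\bar y=y$, and compute by (iii) an approximation $y'$ of $\bar y-A^{-1}\nabla f(\bar y)$. Evaluate at $y'$ if $\|y'-y\|\le2\kappa\|\nabla f(y)\|$, and at $y$ otherwise.

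*Proof of Theorem 3.1.* Perfect squares are recognized by keeping counters. Between two evaluations there is a bounded number of arithmetic operations, square roots and comparisons. The algorithm is therefore a method in the sense of Definition 2.1, and Lemma 3.2 bounds its information content. It satisfies (2.2), so it is confined.

Let $\delta_\ell$ be the value of $\delta$ in cycle $\ell$. If it vanishes, all later points equal $x_*$. Otherwise step 1 gives $\delta_{\ell+1}\le(1-\kappa^{-2})\delta_\ell$, so $\delta_\ell\to0$.

During cycle $\ell$, the error in (3.3) is at most $(\kappa+1)\delta_\ell\|v\|$. By Lemma 3.3, the stored plan is exact from some cycle on. From then on, Lemma 3.3 and Taylor's formula give
$$\|y'-x_*\|=O\big(\delta_\ell\|\nabla f(\bar y)\|\big).$$
If $y'$ is rejected, then $\|y-x_*\|\le\kappa\|\nabla f(y)\|<\frac12\|y'-y\|$, so $y$ is already closer to $x_*$ than $y'$ is. In either case, one repetition in step 4 multiplies the smallest gradient norm by $O(\delta_\ell)$. Thus
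$$\delta_{\ell+1}=O(\delta_\ell^{\,p+1}),$$
and $\log(1/\delta_\ell)\ge c(p+1)^\ell$ for some $c>0$ and all large $\ell$.

All points of cycle $\ell$ are within $3\kappa\delta_\ell$ of $x_*$. Apart from step 2, a cycle uses at most $1+n+p(2T-1)\le n+2pT$ evaluations. In the first $\ell$ cycles, step 2 uses at most $2n^4\sqrt\ell$ evaluations. The stated order follows. □

## 4 An Upper Bound for the Order

**Theorem 4.1** *Let $1\le K<n$, and set*
$$N=\frac{n(n+1)}2,\qquad M'=\min\{M+n+1,\,N\},\qquad P=7+\frac{2M'}{n-K}.$$
*For every confined method with information content $M$ and every $x_0\ne0$, there are $f\in\mathcal F$ with $\|x_*\|\le\|x_0\|/2$, and $\delta_1\in(0,1)$, such that*
$$\|x_k-x_*\|\ge\tfrac12\,\delta_1^{\,P^{\lceil k/K\rceil}}\qquad\text{for all }k\ge0.\tag{4.1}$$
*In particular, the order is at most $P^{1/K}$, even if only starting points close to the minimizer are considered.*

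We identify the symmetric matrices, under the Frobenius norm, isometrically with $\mathbb R^N$. Balls and cubes are closed, and cubes have sides parallel to the axes.

**Two volume estimates**

Gromov's Gaussian waist theorem ([10]; see [11] for a complete proof) reads as follows. Let $\Gamma_N$ be the standard Gaussian measure on $\mathbb R^N$, and let $\mathbb B^N$ be the unit ball. If $1\le D\le N$, every continuous map $\mathbb R^N\to\mathbb R^D$ has a fibre $V$ such that
$$\Gamma_N(V+t\mathbb B^N)\ge\Gamma_D(t\mathbb B^D)\qquad\text{for all }t>0.$$

**Lemma 4.2** *Let $1\le D\le N$. A continuous map from a cube of side $\gamma$ in $\mathbb R^N$ to $\mathbb R^D$ has a fibre $V$ such that*
$$\operatorname{vol}(V+\gamma t\,\mathbb B^N)\ge c_N\gamma^Nt^D,\qquad0<t\le1.$$

*Proof.* Apply the normal distribution function to each coordinate, then scale and translate. This gives a $\gamma$-Lipschitz map of $\mathbb R^N$ into the cube, which carries $\Gamma_N$ to normalized volume. Apply the waist theorem to the composition. □

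**Lemma 4.3** *Let $0\le k\le K'<n$ and $0<s<n-K'$. Fix orthonormal vectors $q_1,\dots,q_k$, and let $L$ be an affine space consisting of all symmetric matrices $B$ with prescribed $Bq_1,\dots,Bq_k$. Let $b$ have distance at least $\eta>0$ from the span of these prescribed vectors.*

*For $k\le i<K'$, let $q_{i+1}$ be a unit vector orthogonal to $Q_i=\operatorname{span}(q_1,\dots,q_i)$, chosen as a Borel function of $Bq_1,\dots,Bq_i$. Then*
$$\operatorname{vol}_L\big\{B\in L:\ \kappa^{-1}I\le B\le\kappa I,\ \operatorname{dist}(B^{-1}b,Q_{K'})\le\varepsilon\big\}\le C(\varepsilon/\eta)^s,$$
*where $C$ depends only on $n,\kappa,s$.*

*Proof.* All integrals below are restricted to $\kappa^{-1}I\le B\le\kappa I$. Let $r_i=b-B\xi_i$ be the Galerkin residual, defined by $\xi_i\in Q_i$ and $r_i\perp Q_i$. It is determined by the first $i$ products, and $\|r_k\|\ge\eta$. Since $\xi_i$ minimizes the error in the $B$-norm,
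$$\|r_i\|\le\kappa\operatorname{dist}(B^{-1}b,Q_i).\tag{4.2}$$

Fix the first $i$ products, and suppose $r_i\ne0$. The compatible matrices form an affine space $L_i$, parametrized by their compression to $Q_i^\perp$. The Schur complement $S$ of $B$ on $Q_i^\perp$ differs from this compression by a matrix which is constant on $L_i$. Its spectrum lies in $[\kappa^{-1},\kappa]$.

In an orthonormal basis of $Q_i^\perp$ beginning with $q_{i+1}$, write
$$Sq_{i+1}=(a,h),\qquad r_i/\|r_i\|=(t,u),\qquad h,u\in\mathbb R^{n-i-1}.$$
Then $\kappa^{-1}\le a\le\kappa$ and $\|h\|\le\kappa$. One step of Gaussian elimination gives
$$\|r_{i+1}\|/\|r_i\|=\|u-(t/a)h\|.$$
If $|t|\le1/(4\kappa^2)$, this ratio is at least $1/2$. Otherwise it is at least $\|h-au/t\|/(4\kappa^3)$. Since $s<n-i-1$, in both cases
$$\iint\big(\|r_i\|/\|r_{i+1}\|\big)^s\,da\,dh\le C,\tag{4.3}$$
uniformly in the first $i$ products. In particular, $r_{i+1}\ne0$ almost everywhere.

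Fixing $(a,h)$ selects $L_{i+1}$ inside $L_i$. Up to a dimensional constant, volume on $L_i$ is the product of $da\,dh$ and volume on $L_{i+1}$. The admissible part of $L_{K'}$ has bounded volume. By (4.3), Fubini's theorem and downward induction on $i$,
$$\int_L\big(\|r_k\|/\|r_{K'}\|\big)^s\,dB\le C.$$
Now apply (4.2) and Markov's inequality. □

**A family of nested perturbations**

Fix a semialgebraic $C^3$ function $\omega$ on $\mathbb R^n$, equal to 1 for $\|y\|\le1/2$ and to 0 for $\|y\|\ge1$. A piecewise polynomial in $\|y\|^2$ will do. Fix also:

- a cube $\mathcal A_0$ of matrices with spectrum in $(\kappa^{-1},\kappa)$;
- a small number $\beta\in(0,1/10]$;
- a cube $\mathcal E$ of symmetric matrices of norm at most $\beta$.

The number $\delta_1$ will be chosen last. Put
$$\delta_{j+1}=\delta_j^P,\qquad\lambda_j=\delta_j^3.$$
Since $P\ge7$, for small $\delta_1$ we have $\delta_1<\|x_0\|$, $2\delta_1\le r_0$, and
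$$\sqrt{2\delta_{j+1}}+\delta_{j+1}\le\lambda_j/4,\qquad\sqrt{2\lambda_j}+\lambda_j\le\delta_j/2\qquad(j\ge1).\tag{4.4}$$

Let $A\in\mathcal A_0$, $E_j\in\mathcal E$ and $b_j\in\{\beta e_1,\dots,\be_n^{\,\beta}\}$, where $e_n^{\,\beta}=\beta e_n$; that is, $b_j$ is $\beta$ times a coordinate vector. Start from $f_0(x)=\frac12x^TAx$, $A_0=A$, $z_0=0$. With $y=x-z_{j-1}$, define
$$f_j(x)=f_{j-1}(x)+\tfrac12\delta_j\,\omega(y/\delta_j)\,y^TE_jy-\lambda_j^2\,\omega(y/\lambda_j)\,b_j^Ty,\tag{4.5}$$
$$A_j=A_{j-1}+\delta_jE_j,\qquad z_j=z_{j-1}+\lambda_j^2A_j^{-1}b_j.$$
The first perturbation changes the Hessian. The second, on a smaller ball, moves the minimizer.

For small $\delta_1$, induction gives $\|z_j-z_{j-1}\|\le\lambda_j/8$. It also shows that, on the ball of radius $\lambda_j/4$ about $z_j$, the function $f_j$ is quadratic with Hessian $A_j$ and stationary point $z_j$.

The second derivatives of the perturbations in (4.5) are $O(\beta\delta_j)$. Their third derivatives are $O(\beta)$ and are supported in annuli which, over all $j$, are pairwise disjoint. Choosing first $\beta$ and then $\delta_1$ small, we obtain the following facts for all values of the parameters.

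Each $f_j$ belongs to $\mathcal F$ and has minimizer $z_j$. The $f_j$ converge, with two derivatives, to some $f\in\mathcal F$. Moreover,
$$f=f_j\ \text{ on }\ \{\|x-z_j\|>\delta_{j+1}\},\qquad\|x_*-z_j\|\le\delta_{j+1}/2.\tag{4.6}$$

*Proof of Theorem 4.1.* From now on, constants may depend on the method, on $n,K,\kappa$, and on $\omega,\beta,\mathcal A_0,\mathcal E$. They do not depend on $j$, $\delta_1$, or the chosen $E_i,b_i$.

We choose $E_j$, $b_j$ and cubes $\mathcal A_j\subset\mathcal A_{j-1}$, with
$$\operatorname{side}(\mathcal A_j)\ge e^{-Cj^3}\operatorname{side}(\mathcal A_{j-1}),$$
so that the following holds.

> $(H_j)$ For every $A\in\mathcal A_j$, the points generated on $f_j$ satisfy $\|x_i-z_j\|>\delta_{j+1}$ for $0\le i\le jK$.

Once this is done, take $A\in\bigcap_j\mathcal A_j$. By (4.6), the runs on $f$ and $f_j$ agree through $x_{jK}$, and (4.1) follows.

The assertion $(H_0)$ holds. Assume $(H_{j-1})$, and write $\delta=\delta_j$, $\lambda=\lambda_j$, $z=z_{j-1}$ and $\phi=f_{j-1}(z)$. Notice that $z$ and $\phi$ depend on $A$, whereas $A_{j-1}-A$ is fixed.

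*Step 1: reduction to a box.* Call $(A,E,b)$ *successful* if, with $E_j=E$ and $b_j=b$, one of the points $x_0,\dots,x_{jK}$ is within $\delta_{j+1}$ of $z_j$.

The run has $O(j)$ evaluations of a function with $O(j)$ terms. Introducing a variable for each intermediate quantity, we can describe it by $O(j^2)$ polynomial sign conditions of bounded degree in $O(j^2)$ variables. Apply Lemma 5.1 to the $n$ indicators of success, one for each $b$. They are continuous, hence constant, on a product of cubes
$$\mathcal A'\times\mathcal E'\subset\mathcal A_{j-1}\times\mathcal E$$
with sides reduced by a factor no smaller than $e^{-Cj^3}$.

If one indicator is zero, choose the corresponding $b$, any $E\in\mathcal E'$, and $\mathcal A_j=\mathcal A'$. This gives $(H_j)$. We may therefore suppose, for a contradiction, that every triple with $(A,E)\in\mathcal A'\times\mathcal E'$ is successful.

*Step 2: the information in an evaluation.* Put $y_i=x_i-z$. Let $\sigma$ and $\tau$ be the first indices with $\|y_\sigma\|\le\delta$ and $\|y_\tau\|\le\lambda$. By $(H_{j-1})$ and success,
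$$(j-1)K<\sigma\le\tau\le jK.$$
The run up to the state $w_\tau$ does not depend on $b$.

Apply confinement to $f_j$ and use (4.4). From time $\sigma$ on, all points lie in the ball where $f_{j-1}$ is quadratic; for $j=1$ it is quadratic everywhere. From time $\tau$ on, all points satisfy $\|y_i\|\le\delta/2$. The values and gradients received are consequently those of
$$\phi+\tfrac12y^TA_{j-1}y+\tfrac12\delta\,\omega(y/\delta)\,y^TEy\qquad(\sigma\le i<\tau),\tag{4.7}$$
$$\phi+\tfrac12y^TBy-\lambda^2\omega(y/\lambda)\,b^Ty,\quad B=A_{j-1}+\delta E\qquad(i\ge\tau).\tag{4.8}$$

*Step 3: many Hessians give the same state.* Take $E=E^0$, the centre of $\mathcal E'$, and set $k=\tau-\sigma$. Orthonormalize $y_\sigma,\dots,y_{\tau-1}$ successively to obtain $q_1,\dots,q_k$. At each stage, complete the vectors obtained so far to an orthonormal basis by applying Gram–Schmidt to $e_1,\dots,e_n$. If the next $y_i$ is already in their span, use the first completing vector as the next $q$.

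By symmetry, $Aq_i$ is determined by $Aq_1,\dots,Aq_{i-1}$ and by its $n-i+1$ components along $q_i$ and the completing vectors. Let $\Psi(A)$ consist of these components for $i\le k$, together with $w_\sigma,z,\phi$.

Apply Lemma 5.1 to $(\sigma,\tau,\Psi)$, padding $\Psi$ with zeros to a fixed length. We obtain a cube in $\mathcal A'$ on which $\sigma,\tau$ are constant and $\Psi$ is continuous. We may take its side to be
$$\gamma=e^{-C'j^4},$$
with $C'$ so large that $\mathcal E'$ also has side at least $\gamma$. With $d=(n-k)(n-k+1)/2$, the map $\Psi$ has
$$D=(M+n+1)+(N-d)$$
components.

Consider a nonempty fibre $V$ of $\Psi$. By (4.7) and induction on the steps, all $A\in V$ give the same $q_1,\dots,q_k$, the same $Aq_1,\dots,Aq_k$, and the same state $w_\tau$. Thus $V$ lies in a translate of the $d$-dimensional space
$$L_0=\{Y=Y^T:\ Yq_1=\dots=Yq_k=0\}.$$
Set
$$V^+=\{A+\delta Y:\ A\in V,\ Y\in L_0,\ \|Y\|_F\le\gamma/2\}.$$
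We claim that $V$ can be chosen so that
$$\operatorname{vol}_d(V^+)\ge c\,\gamma^N\delta^{M'}.\tag{4.9}$$

If $M+n+1\ge d$, then $M'\ge d$, and any nonempty fibre works because $V^+$ contains a ball of radius $\gamma\delta/2$. Otherwise $D<N$ and $M'=M+n+1$. Use Lemma 4.2 with $t=\delta/2$. The $\gamma\delta/2$-neighbourhood of $V$ is contained in the product of $V^+$ and a ball of the same radius in $L_0^\perp$. Hence
$$c\,\gamma^N\delta^{M'+N-d}\le C\operatorname{vol}_d(V^+)\,(\gamma\delta)^{N-d},$$
which proves (4.9).

Now take $A\in V$ and $E=E^0+Y$, with $Y$ as in the definition of $V^+$. Then $E\in\mathcal E'$. At every step before $\tau$, either $\|y_i\|>\delta$ or $Yy_i=0$. Replacing $E^0$ by $E$ therefore changes no value or gradient before $\tau$, and the state $w_\tau$ is still the same.

The corresponding matrices $B=A_{j-1}+\delta E$ fill a translate $\mathcal B$ of $V^+$, contained in a translate $L$ of $L_0$.

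*Step 4: few Hessians can be successful.* The vectors $Bq_1,\dots,Bq_k$ are constant on $L$, and $k<n$. One of the admissible vectors $b$ has distance at least $\beta/\sqrt n$ from their span. Fix this $b$.

Start from the common state $w_\tau$ and answer according to (4.8). This is a single deterministic procedure, defined for all $B\in L$, which accesses $B$ only through one product $By_i$ per step. For $B\in\mathcal B$ it reproduces the actual run.

Continue the orthonormalization through $y_{jK}$. We obtain vectors $q_1,\dots,q_{K'}$ as in Lemma 4.3, where $K'=jK-\sigma+1\le K$. Since $z_j-z=\lambda^2B^{-1}b$, success implies
$$\operatorname{dist}(B^{-1}b,Q_{K'})\le\delta^P/\lambda^2=\delta^{P-6}\qquad(B\in\mathcal B).$$
Lemma 4.3, with $s=(n-K)/2$, gives
$$\operatorname{vol}_d(\mathcal B)\le C\delta^{(P-6)(n-K)/2}\le C\delta^{M'+1/2}.\tag{4.10}$$

Comparing (4.9) and (4.10), we find $\delta_j\ge e^{-C''j^4}$, with $C''$ independent of $j$ and $\delta_1$. But $\delta_j=\delta_1^{P^{j-1}}$. If $\delta_1$ is sufficiently small, this inequality is false for every $j\ge1$. The contradiction proves $(H_j)$. □

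**Inexact evaluations**

Confinement was used only to stop the method from returning to earlier layers of $f$. It is unnecessary if the evaluations are allowed errors as large as the Taylor remainder.

**Theorem 4.4** *Let $K$ and $P$ be as in Theorem 4.1. For every method with information content $M$, confined or not, and every $x_0\ne0$, there is a quadratic $f\in\mathcal F$ with the following property. There are responses $(\tilde f_k,\tilde g_k)$ with*
$$|\tilde f_k-f(x_k)|\le\|x_k-x_*\|^3,\qquad\|\tilde g_k-\nabla f(x_k)\|\le\|x_k-x_*\|^2,$$
*under which the method satisfies (4.1) for some $\delta_1\in(0,1)$.*

*Proof.* Replace $\omega$ by 1 in (4.5), so that all $f_j$ and their limit $f$ are quadratic. Answer at $x_0$ according to $f_0$, and at $x_i$, $(j-1)K<i\le jK$, according to $f_j$.

Now (4.8) holds throughout the $j$-th block by definition, and the state at the beginning of the block depends only on $A$. The proof of $(H_j)$ therefore applies to this run with $\sigma=\tau=(j-1)K+1$ and $k=0$, without confinement. This gives (4.1).

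It remains to bound the errors. For a point $x_i$ answered according to $f_j$, put $R=\|x_i-x_*\|\ge\delta_{j+1}/2$. Then $\|x_i-z_{l-1}\|\le2R$ for $l>j$, and
$$\sum_{l>j}\delta_l\le4R,\qquad\sum_{l>j}\lambda_l^2\le R^2.$$
Summing the perturbations in (4.5) gives
$$|(f-f_j)(x_i)|\le10\beta R^3,\qquad\|\nabla(f-f_j)(x_i)\|\le9\beta R^2.$$
Since $\beta\le1/10$, the responses are admissible. □

Problem 2: Does the upper bound in (2.3) hold for unconfined methods when the evaluations are exact?

## 5 Appendix

**Lemma 5.1** *Let $\Psi$ be a map from a closed box in $\mathbb R^\nu$ to a Euclidean space. Suppose that its graph is a coordinate projection of a set defined by a Boolean combination of sign conditions on at most $\ell$ polynomials, of degree at most $d_0$, in at most $\ell$ variables, where $\ell\ge2$.*

*Then $\Psi$ is continuous on a homothetic closed sub-box of ratio at least $\exp(-C\ell\log\ell)$. The constant $C$ depends only on $\nu$ and $d_0$, and not on the coefficients.*

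*Proof.* After an affine change of variables, the box is $[0,1]^\nu$. By cylindrical decomposition [1], the set $Z$ of discontinuity points of $\Psi$ has empty interior. It is described by the formula
$$\exists\varepsilon>0\ \ \forall\eta>0\ \ \exists x':\quad\|x'-x\|^2<\eta,\quad\|\Psi(x')-\Psi(x)\|^2>\varepsilon.$$
Including the auxiliary variables, this formula has three quantifier blocks, of sizes $1$, $1$ and $O(\ell)$.

We use effective quantifier elimination [17]. Consider a formula with $a\ge2$ polynomials of degree at most $d\ge2$, with $\nu$ free variables, and with a fixed number of quantifier blocks of sizes $n_i$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(ad)^{O(\nu\prod n_i)}$.

Let $H$ be the product of the nonzero polynomials in such a description of $Z$. Its degree is at most $\Delta=\exp(C\ell\log\ell)$. Near a point where $H\ne0$, all signs in the description are constant. Since $Z$ has empty interior, it follows that $Z\subset\{H=0\}$.

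Normalize $H$ so that $\max_{[0,1]^\nu}|H|=1$. Markov's inequality for polynomials gives $|\partial_iH|\le2\Delta^2$ on the cube. Hence $|H|\ge1/2$ on a subcube of side $1/(4\nu\Delta^2)$ containing a maximum point. This subcube does not meet $Z$. □

## References

[1] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry.* Springer: Berlin, 1998.

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, *Proc. COLT* (2020).

[3] R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10** (1973) 327–344.

[4] R. P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* **20** (1973) 327–341.

[5] A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.* **9** (1972) 248–259.

[6] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

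[7] C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini, Matrix algebras in quasi-Newton methods for unconstrained minimization, *Numer. Math.* **94** (2003) 479–500.

[8] C. Di Fiore, S. Fanelli, P. Zellini, On the best least squares fit to a matrix and its applications, in: C. E. Stedman (Ed.), *Algebra and Algebraic Topology*, 73–109.

[9] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard, Solving sparse rational linear systems, *Proc. ISSAC* (2006) 63–70.

[10] M. Gromov, Isoperimetry of waists and concentration of maps, *Geom. Funct. Anal.* **13** (2003) 178–215.

[11] B. Klartag, Convex geometry and waist inequalities, *Geom. Funct. Anal.* **27** (2017) 130–164.

[12] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596 (2026).

[13] D. C. Liu, J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Programming* **45** (1989) 503–528.

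[14] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, *Proc. COLT* (2022).

[15] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization.* Wiley: New York, 1983.

[16] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press: New York, 1970.

[17] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *J. Symbolic Comput.* **13** (1992) 255–352.

[18] V. E. Shamanskii, A modification of Newton's method, *Ukrainian Math. J.* **19** (1967) 118–122.

[19] V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, *Proc. STOC* (2019).

[20] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.* **11** (1974) 934–949.
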